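\documentclass[11pt]{article}
\usepackage{amsmath, amsfonts, amsthm, amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{Exact variance bounds in Pareto product measures\\ for the supremum distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We solve the isoperimetric problem for the supremum distance, in every dimension, for the powers of any probability measure with a log-convex density on a half-line. The minimum is always attained by a cube or by the complement of a cube.

As the main application, let $X_1,\dots,X_n$ be i.i.d.\ with such a density and finite variance, for instance Pareto with density $(\lambda-1)x^{-\lambda}$ on $[1,\infty)$ and $\lambda>3$. If $f$ is $1$-Lipschitz for the supremum distance, then
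\begin{align*}
\Var(f(X_1,\dots,X_n))\le \Var(\max\{X_1,\dots,X_n\}),
\end{align*}
with equality only when $f$ is almost surely a constant plus or minus the maximum. For Pareto variables, Feng proved this up to a factor depending on $\lambda$, for the larger class of Euclidean $1$-Lipschitz functions. We show that for $n\ge2$ the factor cannot be $1$ for any $\ell_p$ distance with $p<\infty$. For every law with balanced, regularly varying tails of index greater than $2$, we also show that $\max_i|X_i|$ has asymptotically the largest variance among functions that are $1$-Lipschitz for the supremum distance.
\end{abstract}

\section{Introduction}

Concentration inequalities usually determine the fluctuations of Lipschitz functions up to a constant factor. It is much rarer to know which function fluctuates most. For the Gaussian measure and the Euclidean distance, it is a linear function. For a product measure on $\R^n$ and the $\ell_1$ distance, it is the sum of the coordinates \cite{BH96}.

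For heavy tails, \cite{Feng} points to another candidate. Let $\mu_\lambda$ be the Pareto measure, with density $(\lambda-1)x^{-\lambda}$ on $[1,\infty)$, and write $M(x)=\max_i x_i$. Feng proves that for $\lambda>3$ every Euclidean $1$-Lipschitz function satisfies
\begin{align}\label{eq:feng}
\Var_{\mu_\lambda^n}(f)\le C'(\lambda)\Var_{\mu_\lambda^n}(M).
\end{align}
The maximum is $1$-Lipschitz for every $\ell_p$ distance. We therefore ask: \emph{is there a $p$ for which the maximum is exactly the most variable $1$-Lipschitz function?} For $n\ge2$ the answer is that this happens precisely when $p=\infty$. The reason is an exact isoperimetric inequality.

Concentration and isoperimetry for heavy-tailed products were studied in \cite{BCR}, \cite{CGGR} and \cite{GRS}. In particular, \cite{CGGR} finds the correct order in $n$ of the Euclidean isoperimetric profile. These results hold up to constants and do not identify extremal sets.

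Exact results for the supremum distance are known for lighter tails. The uniform measure on a cube is treated in \cite{BL}. For laws of exponential type, \cite{B94} shows that cubes are extremal among monotone sets. The log-concave products with extremal coordinate half-spaces are described in \cite{B96}. The closest work to ours is \cite{B97}, which gives a tensorization criterion and solves the problem for the infinite power of the exponential law. See also \cite{Ba04} and \cite{BaHu}. These methods rely on concavity of the isoperimetric profile or give dimension-free bounds. The Pareto profile is not concave, and a nontrivial dimension-free bound forces exponential tails \cite{T91}. We know of no earlier exact solution for a product of heavy-tailed laws in dimension $n\ge2$.

Our proof has two new steps. First, we condition on a large cube, whose size is determined by a tangent line and depends on the volume under consideration. After conditioning, Bobkov's dimension-free inequality applies and loses nothing at that volume. Second, we pass from isoperimetry to variance. As in \cite[Lemma 2.1]{Feng}, we work with the quantile function of $f$. A bound on its derivative is not enough, because it allows $f$ to have the long upper tail of $M$ on both sides. We also use constraints that link the two sides of the median.

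We now fix notation. For $1\le p\le\infty$, let $d_p$ be the $\ell_p$ distance on $\R^n$ and let $\Lip_1(d_p)$ be the set of $1$-Lipschitz functions for $d_p$. For a probability measure $\nu$ on $\R^n$, put
\begin{align*}
V_p(\nu)=\sup_{f\in\Lip_1(d_p)}\Var_\nu(f).
\end{align*}
The quantile function of $f$ is $Q_f(u)=\inf\{t:\nu(f\le t)\ge u\}$, and its median is $m_\nu(f)=Q_f(1/2)$. All sets are Borel. Enlargements and boundary measures always refer to $d_\infty$:
\begin{align*}
A^h=A+(-h,h)^n,\qquad \nu^+(A)=\liminf_{h\downarrow0}\frac{\nu(A^h)-\nu(A)}{h}.
\end{align*}

\begin{definition}
A probability measure $\mu$ on $\R$ belongs to the class $\mathcal L$ if, for some $x_0\in[-\infty,\infty)$, it is carried by $(x_0,\infty)$, it has a positive continuous density there, and
\begin{align*}
r=F'/F\quad\text{is log-convex on }(x_0,\infty),
\end{align*}
where $F$ is the distribution function of $\mu$.
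\end{definition}

Every positive log-convex probability density on a half-line $(x_0,\infty)$ defines a member of $\mathcal L$. Indeed, sums, integrals and products of log-convex functions are log-convex. Hence $1-F(x)=\int_0^\infty F'(x+s)\,ds$ is log-convex, and so is $r=\sum_{k\ge0}F'(1-F)^k$. Examples are $\mu_\lambda$ for all $\lambda>1$, mixtures of exponential laws, and Weibull and gamma laws with shape at most $1$. The Fr\'echet and Gumbel laws also belong to $\mathcal L$.

For $\mu\in\mathcal L$, the distribution function of $M$ under $\mu^n$ is $F_n=F^n$. We write $Q_n:(0,1)\to(x_0,\infty)$ for its inverse and put $I_n=F_n'\circ Q_n$. We call the sets $\{M\le t\}$ cubes. Our first result is the isoperimetric inequality.

\begin{theorem}\label{thm:iso}
Let $\mu\in\mathcal L$, $n\ge1$, $h>0$ and $t>x_0$. If $A,B\subseteq\R^n$ satisfy $d_\infty(A,B)\ge h$ and $\max\{\mu^n(A),\mu^n(B)\}\le F_n(t)$, then
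\begin{align}\label{eq:gap}
1-\mu^n(A)-\mu^n(B)\ge F_n(t+h)-F_n(t).
\end{align}
Consequently, for $0<u<1$,
\begin{align}
\min_{\mu^n(A)=u}\mu^n(A^h)&=\min\big\{F_n(Q_n(u)+h),\ 1-F_n(Q_n(1-u)-h)\big\},\label{eq:enl}\\
\min_{\mu^n(A)=u}(\mu^n)^+(A)&=I_n(\max\{u,1-u\}).\label{eq:profile}
\end{align}
Each minimum is attained by a cube or by the complement of a cube.
\end{theorem}

The next theorem is our main result. It assumes no monotonicity, symmetry or convexity of $f$.

\begin{theorem}\label{thm:var}
Let $\mu\in\mathcal L$, $n\ge1$ and $f\in\Lip_1(d_\infty)$. For every $c\in\R$ there is $c'\in\R$ such that
\begin{align}\label{eq:convex}
\E_{\mu^n}[\varphi(|f-c'|)]\le\E_{\mu^n}[\varphi(|M-c|)]
\end{align}
for all convex nondecreasing $\varphi:[0,\infty)\to[0,\infty)$. If $c=m_{\mu^n}(M)$, one can take $c'=m_{\mu^n}(f)$. If $M$ has finite variance, then
\begin{align}\label{eq:var}
\Var_{\mu^n}(f)\le\Var_{\mu^n}(M).
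\end{align}
If in addition $x_0>-\infty$, equality holds in \eqref{eq:var} if and only if $f-M$ or $f+M$ is constant on $[x_0,\infty)^n$.
\end{theorem}

For example, a $d_\infty$ $1$-Lipschitz function of $n$ independent standard exponential variables has variance at most $\sum_{j\le n}j^{-2}$, and this is attained. For the Pareto measure we obtain the answer to our question.

\begin{theorem}\label{thm:pareto}
Let $\lambda>3$ and $a=\lambda-1$. For every $n\ge1$,
\begin{align}\label{eq:pareto}
V_\infty(\mu_\lambda^n)=\Var_{\mu_\lambda^n}(M)=\prod_{j=1}^n\Big(1-\frac2{aj}\Big)^{-1}-\prod_{j=1}^n\Big(1-\frac1{aj}\Big)^{-2}.
\end{align}
As $n\to\infty$, this is asymptotic to $\sigma_a^2n^{2/a}$, where $\sigma_a^2=\Gamma(1-2/a)-\Gamma(1-1/a)^2$. In contrast, for every $1\le p<\infty$,
\begin{align}\label{eq:finitep}
\inf_{n\ge2}\frac{V_p(\mu_\lambda^n)}{\Var_{\mu_\lambda^n}(M)}>1.
\end{align}
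\end{theorem}

Since $\Lip_1(d_\infty)\subseteq\Lip_1(d_2)$, our bound does not replace \eqref{eq:feng}. By \eqref{eq:finitep}, the smaller class is necessary if the constant is to be $1$.

In high dimension, log-convexity can be dropped and only the tails matter. The next result covers, for example, Student laws with more than two degrees of freedom and discrete power laws with tail index greater than $2$.

\begin{theorem}\label{thm:rv}
Let $\mu$ be a probability measure on $\R$ such that $\mu(|x|>t)$ is regularly varying with index $-a$, where $a>2$, and $\mu(x>t)/\mu(|x|>t)$ converges as $t\to\infty$. Then
\begin{align*}
\lim_{n\to\infty}\frac{V_\infty(\mu^n)}{\Var_{\mu^n}(|x|_\infty)}=1.
\end{align*}
\end{theorem}

Finally, the conditioning argument gives the exact isoperimetric profile of symmetric products, such as those with marginal density $\frac a2(1+|x|)^{-1-a}$, $a>0$.

\begin{theorem}\label{thm:sym}
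Let $\mu$ have an even density that is positive and log-convex on $(0,\infty)$. Define $F_n$, $Q_n$ and $I_n$ from the law of $|x|$ under $\mu$. If $\mu^n(A)=u\in(0,1)$, then
\begin{align}\label{eq:symprofile}
(\mu^n)^+(A)\ge I_n(\max\{u,1-u\}),
\end{align}
with equality for a centered cube $[-t,t]^n$ when $u\ge\frac12$, and for the complement of one when $u\le\frac12$. If $u\ge\frac12$, then also $\mu^n(A^h)\ge F_n(Q_n(u)+h)$ for all $h>0$, with equality for a centered cube.
\end{theorem}

Section 2 collects the lemmas. Section 3 proves Theorems \ref{thm:iso} and \ref{thm:var}, Section 4 proves Theorems \ref{thm:pareto} and \ref{thm:rv}, and Section 5 proves Theorem \ref{thm:sym}. In Section 6 we compute the $d_\infty$ version of Feng's $\alpha$-Cheeger constant for Pareto products, treat unequal marginals, and discuss the role of log-convexity.

\section{Technical lemmas}

The first two lemmas are essentially due to \cite{B97}, where the exponential law is treated. We prove them in the form that we need. An increasing bijection $R$ of $[0,1]$ is called \emph{self-dual} if $R^{-1}(u)=1-R(1-u)$ for all $u$.

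\begin{lemma}\label{lem:tensor}
Let $R_1,R_2,R$ be self-dual increasing bijections of $[0,1]$. Suppose that $R_1$ and $R_2$ are concave and that
\begin{align}\label{eq:submult}
R(uv)\le R_1(u)R_2(v),\qquad u,v\in[0,1].
\end{align}
Fix $h>0$. Let $\nu_1$ and $\nu_2$ be probability measures on $\R^k$ and $\R$ such that $\nu_j(A^h)\ge R_j(\nu_j(A))$ for all $A$. Then $\nu=\nu_1\otimes\nu_2$ satisfies $\nu(A^h)\ge R(\nu(A))$ for all $A$.
\end{lemma}

\begin{proof}
Let $A_y\subseteq\R^k$ be the section of $A$ at $y\in\R$. Put $g(y)=\nu_1(A_y)$, and let $\pi$ be the law of $g$ under $\nu_2$. If $|y-y'|<h$, then $(A^h)_{y'}\supseteq(A_y)^h$. Hence $\nu_1((A^h)_{y'})>R_1(s)$ for all $y'\in\{g>s\}^h$. By Fubini's theorem,
\begin{align*}
\nu(A^h)\ge\int_0^1\nu_2(\{g>s\}^h)\,dR_1(s)\ge\int_0^1R_2\big(\pi((s,1])\big)\,dR_1(s)=:L(\pi).
\end{align*}
We must show that $L(\pi)\ge R(u)$ when $\pi$ has mean $u$.

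Replacing $g$ by $\lfloor Ng\rfloor/N$ can only decrease $L$, and $R$ is continuous. So we may assume that $\pi$ has finite support. Then $\pi$ is a finite mixture of laws with mean $u$ and at most two atoms. As $L$ is concave, it suffices to treat $\pi=(1-\theta)\delta_s+\theta\delta_t$ with $s\le t$ and $0<\theta<1$. In this case
\begin{align*}
L(\pi)=(1-R_2(\theta))R_1(s)+R_2(\theta)R_1(t).
\end{align*}
This is concave on the segment $\{0\le s\le t\le1:(1-\theta)s+\theta t=u\}$. We may thus assume that $s=t$, $s=0$ or $t=1$.

If $s=t$, then $L(\pi)=R_1(u)\ge R(u)$. If $s=0$, then $L(\pi)=R_1(t)R_2(\theta)\ge R(u)$. If $t=1$, self-duality and \eqref{eq:submult} give
\begin{align*}
1-L(\pi)=R_1^{-1}(1-s)\,R_2^{-1}(1-\theta)\le R^{-1}\big((1-s)(1-\theta)\big)=1-R(u).
\end{align*}
\end{proof}

Let $\gamma$ be the Gumbel measure, with distribution function $\exp(-e^{-x})$.

\begin{lemma}\label{lem:gumbel}
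Let $h>0$, $\kappa=e^{-h}$ and $R(u)=\min\{u^\kappa,\,1-(1-u)^{1/\kappa}\}$. Then $\gamma^n(A^h)\ge R(\gamma^n(A))$ for all $n$ and all $A\subseteq\R^n$.
\end{lemma}

\begin{proof}
The function $R$ is a concave increasing bijection of $[0,1]$. It is self-dual, since $R^{-1}(u)$ and $1-R(1-u)$ both equal $\max\{u^{1/\kappa},1-(1-u)^\kappa\}$.

Let $n=1$. If an interval has its endpoints at the quantile levels $s$ and $s+u$, its enlargement has measure $(s+u)^\kappa-s^{1/\kappa}$. This is concave in $s\in[0,1-u]$, so it is at least $R(u)$. For a general set $A$, let $J_1,J_2,\dots$ be the components of the open set $A^h$. Each $J_i$ contains the enlargement of the convex hull of $A\cap J_i$, so $\gamma(J_i)\ge R(\gamma(A\cap J_i))$. Summing over $i$ and using the subadditivity of $R$ proves the case $n=1$.

By Lemma \ref{lem:tensor} and induction, it remains to check that $R(uv)\le R(u)R(v)$. Put $k=1/\kappa>1$ and $S(u)=1-(1-u)^k$. Then
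\begin{align*}
\frac{uS'(u)}{S(u)}=\frac{ku}{(1-u)^{1-k}-(1-u)}.
\end{align*}
The denominator is convex and vanishes at $0$, so the ratio is nonincreasing in $u$. Thus $s\mapsto-\log S(e^{-s})$ is convex on $[0,\infty)$, and so is $-\log R(e^{-s})=\max\{\kappa s,-\log S(e^{-s})\}$. The latter function vanishes at $0$, so it is superadditive, as required.
\end{proof}

We will use several times the inequality
\begin{align}\label{eq:ent}
u\log\frac1u>(1-u)\log\frac1{1-u},\qquad 0<u<\tfrac12.
\end{align}
It holds because the difference of the two sides is strictly concave on $[0,\frac12]$ and vanishes at both ends. We now put Lemma \ref{lem:gumbel} in a form that needs only \emph{upper} bounds on the measures of two sets. Such bounds survive conditioning.

\begin{lemma}\label{lem:gap}
Let $\kappa,s\in(0,1)$. If $d_\infty(A,B)\ge\log(1/\kappa)$ and $\max\{\gamma^n(A),\gamma^n(B)\}\le s$, then
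\begin{align*}
1-\gamma^n(A)-\gamma^n(B)\ge s^\kappa-s.
\end{align*}
\end{lemma}

\begin{proof}
Let $u=\gamma^n(A)$ and $v=\gamma^n(B)$, and assume that $v\le u$. We claim that $v+u^\kappa\le1$. This is clear if $v=0$. Otherwise, Lemma \ref{lem:gumbel} gives either the claim or $u+v^\kappa\le1$. The function $z\mapsto\log z\,\log(1-z)$ is symmetric about $\frac12$, and it increases on $(0,\frac12)$ by \eqref{eq:ent}. Since $v\le u\le1-v$, the second alternative yields
\begin{align*}
\kappa\ge\frac{\log(1-u)}{\log v}\ge\frac{\log(1-v)}{\log u},
\end{align*}
which again gives the claim.

Hence $1-u-v\ge\zeta(u)$, where $\zeta(z)=\max\{1-2z,\,z^\kappa-z\}$. It suffices to show that $\zeta$ is nonincreasing. Let $z_0\in(0,\frac12)$ solve $z_0+z_0^\kappa=1$. On $[0,z_0]$ we have $\zeta(z)=1-2z$. On $[z_0,1]$, $\zeta$ equals the concave function $z^\kappa-z$, whose derivative at $z_0$ is
\begin{align*}
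\kappa z_0^{\kappa-1}-1=\frac{(1-z_0)\log(1-z_0)}{z_0\log z_0}-1.
\end{align*}
This is negative by \eqref{eq:ent}.
\end{proof}

For $\mu\in\mathcal L$, put $\Lambda(x)=-\log F(x)=\int_x^\infty r(z)\,dz$. This is a decreasing bijection from $(x_0,\infty)$ onto $(0,\infty)$.

\begin{lemma}\label{lem:tangent}
Let $\mu\in\mathcal L$ and $h>0$.
\begin{enumerate}
\item[(a)] The function $\psi(s)=\Lambda(\Lambda^{-1}(s)+h)$ is concave on $(0,\infty)$, with $\psi(0+)=0$ and $0<\psi'<1$. For each $t>x_0$ there are $\kappa\in(0,1)$ and $\tau\in[0,\Lambda(t))$ such that
\begin{align}\label{eq:tangent}
\Lambda(x+h)-\tau\le\kappa\,(\Lambda(x)-\tau)\qquad\text{for all }x>x_0,
\end{align}
with equality at $x=t$.
\item[(b)] For $\frac12<u<1$ we have $I_n(u)<I_n(1-u)$, that is, $Q_n'(u)>Q_n'(1-u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $r$ is log-convex and integrable at $+\infty$, it is strictly decreasing. At $s=\Lambda(x)$ we have $\psi'(s)=r(x+h)/r(x)\in(0,1)$. By log-convexity this ratio is nondecreasing in $x$, hence nonincreasing in $s$. Also $0<\psi(s)<s$, so $\psi(0+)=0$.

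Write the tangent line to $\psi$ at $s_0=\Lambda(t)$ as $s\mapsto\kappa s+(1-\kappa)\tau$. It lies above $\psi$, which gives \eqref{eq:tangent} and $\tau\ge0$. Since $\psi(s_0)<s_0$, we have $\tau<s_0$. This proves (a).

The function $\Lambda(x)=\int_0^\infty r(x+z)\,dz$ is log-convex, so $r/\Lambda$ is nonincreasing. Part (b) now follows from \eqref{eq:ent} and the identity
\begin{align*}
I_n(u)=nu\,r(Q_n(u))=u\log\frac1u\cdot\frac{r(Q_n(u))}{\Lambda(Q_n(u))}.
\end{align*}
\end{proof}

The last lemma compares quantile functions. For pairs of nonnegative numbers, write $(a_1,a_2)\preceq(b_1,b_2)$ if $\max a_i\le\max b_i$ and $a_1+a_2\le b_1+b_2$. This is weak majorization. It implies $\varphi(a_1)+\varphi(a_2)\le\varphi(b_1)+\varphi(b_2)$ for convex nondecreasing $\varphi$. For $\varphi(z)=z^2$, equality forces the pairs to agree up to order. Indeed, if both pairs are arranged decreasingly, then $\sum b_i^2-\sum a_i^2\ge\sum(b_i-a_i)^2$.

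\begin{lemma}\label{lem:quantile}
Let $g_+,g_-,G_+,G_-$ be nonnegative nondecreasing functions on $[\frac12,1)$. Assume that $G_+-g_+$ and $G_+-g_-$ are nonnegative and nondecreasing, and that
\begin{align*}
G_-\le G_+,\qquad g_++g_-\le G_++G_-.
\end{align*}
Then for each $c\in\R$ there is $c'\in\R$, with $c'=0$ if $c\le0$, such that on all of $[\frac12,1)$
\begin{align}\label{eq:maj}
\big(|g_+-c'|,\,|g_-+c'|\big)\preceq\big(|G_+-c|,\,|G_-+c|\big).
\end{align}
\end{lemma}

\begin{proof}
If $c\le0$, then $(g_+,g_-)\preceq(G_+,G_-)\preceq(|G_+-c|,|G_-+c|)$. Now let $c>0$, and define
\begin{align*}
\delta_\pm=G_+-g_\pm,\qquad\Delta=G_+-G_-,\qquad\omega=\min\{\Delta-c,\,c\},\qquad L_\pm=\sup(\omega-\delta_\pm).
\end{align*}
By assumption $\delta_++\delta_-\ge\Delta$. For any $u,v$, with $w=\min\{u,v\}$, we therefore have
\begin{align*}
\delta_+(u)+\delta_-(v)\ge\Delta(w)\ge\omega(w)+c\ge\omega(u)+\omega(v).
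\end{align*}
Hence $L_++L_-\le0$. The statement is unchanged if we swap $g_+$ with $g_-$ and change the sign of $c'$, so we may assume that $L_-\le0$. Set $c'=\max\{L_+,0\}$. Then $L_+\le c'\le-L_-$, which means that
\begin{align}\label{eq:N}
g_+-c'\le N,\qquad 0\le g_-+c'\le N,\qquad\text{where }N=G_+-\omega=\max\{|G_+-c|,\,G_-+c\}.
\end{align}

Fix $u$. If $g_+(u)\ge c'$, the entries on the left of \eqref{eq:maj} sum to $g_+(u)+g_-(u)\le G_+(u)+G_-(u)$. Together with \eqref{eq:N}, this proves \eqref{eq:maj} at $u$.

Suppose instead that $g_+(u)<c'$, so that $c'=L_+$. We have
\begin{align*}
\omega(v)-\delta_+(v)&\le g_+(v)-G_-(v)-c\le g_+(u)&&\text{for }v\le u,\\
\omega(v)-\delta_+(v)&\le c-\delta_+(u)=g_+(u)+c-G_+(u)&&\text{for }v\ge u.
\end{align*}
Taking the supremum over $v$ gives $0<c'-g_+(u)\le c-G_+(u)$. In particular $G_+(u)<c$, so $N(u)=G_-(u)+c$. By \eqref{eq:N}, each entry on the left of \eqref{eq:maj} is then at most the corresponding entry on the right.
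\end{proof}

\section{Proof of Theorems \ref{thm:iso} and \ref{thm:var}}

\subsection{Proof of Theorem \ref{thm:iso}}

\begin{proof}
Take $\kappa$ and $\tau$ from Lemma \ref{lem:tangent}. Put
\begin{align*}
J=\{x>x_0:\Lambda(x)>\tau\},\qquad w=\mu^n(J^n)=e^{-n\tau},\qquad T(x)=-\log(\Lambda(x)-\tau).
\end{align*}
The map $T$ is an increasing homeomorphism from $J$ onto $\R$. The measure $\mu$ conditioned on $J$ has distribution function $e^{\tau-\Lambda(x)}=\exp(-e^{-T(x)})$ on $J$, so $T$ carries it to $\gamma$. If $x,y\in J$ and $y\ge x+h$, then \eqref{eq:tangent} gives $T(y)-T(x)\ge\log(1/\kappa)$.

Apply $T$ in each coordinate, and let $A'$ and $B'$ be the images of $A\cap J^n$ and $B\cap J^n$. Then $d_\infty(A',B')\ge\log(1/\kappa)$. Both sets have $\gamma^n$-measure at most
\begin{align*}
s=F_n(t)/w=e^{-n(\Lambda(t)-\tau)}<1.
\end{align*}
Equality in \eqref{eq:tangent} at $x=t$ says that $s^\kappa=F_n(t+h)/w$. By Lemma \ref{lem:gap},
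\begin{align*}
1-\mu^n(A)-\mu^n(B)\ge w\big(1-\gamma^n(A')-\gamma^n(B')\big)\ge w(s^\kappa-s)=F_n(t+h)-F_n(t).
\end{align*}
This is \eqref{eq:gap}.

Now let $\mu^n(A)=u$, $B=\R^n\setminus A^h$ and $v=\mu^n(B)$. If $v\le u$, then \eqref{eq:gap} with $t=Q_n(u)$ gives $1-v\ge F_n(Q_n(u)+h)$. If $v>u$, then \eqref{eq:gap} with $t=Q_n(v)$ gives $1-u\ge F_n(Q_n(v)+h)$, and hence $v\le F_n(Q_n(1-u)-h)$. This proves the lower bound in \eqref{eq:enl}. The two values there are attained by $\{M\le Q_n(u)\}$ and $\{M>Q_n(1-u)\}$.

Letting $h\downarrow0$ shows that the least boundary measure is $\min\{I_n(u),I_n(1-u)\}$. Lemma \ref{lem:tangent}(b) then gives \eqref{eq:profile}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:var}}

\begin{proof}
All quantiles, medians and expectations are taken under $\mu^n$. We first show that for $0<u<v<1$,
\begin{align}\label{eq:increments}
Q_f(v)-Q_f(u)\le
\begin{cases}
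Q_n(v)-Q_n(u),&u+v\ge1,\\
Q_n(1-u)-Q_n(1-v),&u+v\le1.
\end{cases}
\end{align}
We may assume that $h=Q_f(v)-Q_f(u)>0$. Since $\mu^n$ has no atoms, there are sets $A\subseteq\{f\le Q_f(u)\}$ and $B\subseteq\{f\ge Q_f(v)\}$ of measures exactly $u$ and $1-v$. They satisfy $d_\infty(A,B)\ge h$. If $u\ge1-v$, then \eqref{eq:gap} with $t=Q_n(u)$ gives $v\ge F_n(Q_n(u)+h)$, which is the first case. The second follows by exchanging $A$ and $B$. In particular, $Q_f$ is continuous.

For $u\in[\frac12,1)$, define
\begin{align*}
g_+(u)&=Q_f(u)-m(f),& g_-(u)&=m(f)-Q_f(1-u),\\
G_+(u)&=Q_n(u)-m(M),& G_-(u)&=m(M)-Q_n(1-u).
\end{align*}
All four functions vanish at $\frac12$. Applying \eqref{eq:increments} to two levels on the same side of $\frac12$ shows that $G_+-g_\pm$ are nondecreasing. Applying it to the levels $1-u$ and $u$ gives $g_++g_-\le G_++G_-$. By Lemma \ref{lem:tangent}(b), $\Delta=G_+-G_-$ is positive on $(\frac12,1)$. So Lemma \ref{lem:quantile} applies.

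From now on, we measure $c$ and $c'$ from the medians of $M$ and $f$. By \eqref{eq:maj},
\begin{align*}
\E[\varphi(|f-m(f)-c'|)]&=\int_{1/2}^1\big[\varphi(|g_+-c'|)+\varphi(|g_-+c'|)\big]\,du\\
&\le\int_{1/2}^1\big[\varphi(|G_+-c|)+\varphi(|G_-+c|)\big]\,du=\E[\varphi(|M-m(M)-c|)].
\end{align*}
This proves \eqref{eq:convex} and the statement about medians. Taking $\varphi(z)=z^2$ and $c=\E[M]-m(M)=\int_{1/2}^1\Delta\,du>0$ gives \eqref{eq:var}.

\medskip
\noindent\emph{The law of an extremizer.}
Suppose that equality holds in \eqref{eq:var}. Then $c'=\E[f]-m(f)=\int_{1/2}^1(g_+-g_-)\,du$. Moreover, the two pairs in \eqref{eq:maj} agree up to order for almost every $u$, and hence for every $u$ by continuity. At $u=\frac12$ this gives $|c'|=c$. Replacing $f$ by $-f$ if necessary, we assume that $c'=c$.

At each $u>\frac12$ there are two possibilities.
\begin{itemize}
\item We have $g_-=G_-$. Then $g_+-g_-\le\Delta$, because $g_+\le G_+$.
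\item We have $g_-+c=|G_+-c|$ and $|g_+-c|=G_-+c$. Since $g_\pm\ge0$ and $G_\pm>0$, this forces $g_-=G_+-2c$ and $g_+=G_-+2c$. Now $g_+\le G_+$ gives $\Delta\ge2c$, so $g_+-g_-=4c-\Delta\le\Delta$.
\end{itemize}
In both cases, $g_+-g_-=\Delta$ only if $g_\pm=G_\pm$. Since $g_+-g_-$ and $\Delta$ have the same integral, we conclude that $g_\pm=G_\pm$ everywhere. After adding a constant, $f$ has the same law as $M$.

\medskip
\noindent\emph{Identification of the extremizer.}
Let $x_0>-\infty$. By translation we may take $x_0=0$. The support of $\mu^n$ is then $S=[0,\infty)^n$, and $\inf_Sf=0$.

Fix $y\in S$ and $h>\max_iy_i$. Every $x\in\prod_i[0,y_i+h]$ satisfies $d_\infty(x,y)\le h$, so $f(x)\le f(y)+h$. Hence $\prod_iF(y_i+h)\le F(f(y)+h)^n$. Taking logarithms,
\begin{align*}
\sum_{i=1}^n\int_0^{y_i}r(z+h)\,dz\le n\int_0^{f(y)}r(z+h)\,dz.
\end{align*}
The slope of the convex decreasing function $\log r$ tends to a finite limit $-\theta$ at infinity. Thus $r(z+h)/r(h)\to e^{-\theta z}$ locally uniformly in $z$ as $h\to\infty$, and
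\begin{align*}
\sum_{i=1}^n\int_0^{y_i}e^{-\theta z}\,dz\le n\int_0^{f(y)}e^{-\theta z}\,dz.
\end{align*}
So any sequence in $S$ along which $f\to0$ converges to the origin. Therefore $f(0)=0$, and the Lipschitz condition gives $f\le M$ on $S$. As $f$ and $M$ are continuous and have the same law, they coincide on $S$. The converse is immediate.
\end{proof}

\section{Proof of Theorems \ref{thm:pareto} and \ref{thm:rv}}

\subsection{Proof of Theorem \ref{thm:pareto}}

\begin{proof}
Let $E_1,E_2,\dots$ be independent standard exponential variables. Under $\mu_\lambda^n$, the variable $a\log M$ is a maximum of $n$ such variables, so it has the law of $\sum_{j\le n}E_j/j$. For $k\in\{1,2\}$ this gives
\begin{align*}
\E[M^k]=\prod_{j=1}^n\Big(1-\frac k{aj}\Big)^{-1}\sim\Gamma\Big(1-\frac ka\Big)n^{k/a}.
\end{align*}
Together with Theorem \ref{thm:var}, this proves \eqref{eq:pareto} and its asymptotic form.

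Now let $p<\infty$ and $n\ge2$, and let $M'(x)$ be the second largest coordinate of $x$. Define
\begin{align*}
f=\max\big\{M,\ 2^{1/p-1}(M+M')-(2^{1/p}-1)\E[M]\big\},\qquad D=f-M.
\end{align*}
Since $M+M'=\max_{i<j}(x_i+x_j)$, H\"older's inequality shows that $f\in\Lip_1(d_p)$. Since $M'\le M$, we have $0\le D\le(2^{1/p}-1)(M-\E[M])_+$. Also $D>0$ when $M$ is large and $M'/M$ is close to $1$, which has positive probability. Therefore
\begin{align*}
\Var(f)-\Var(M)\ge2\,\E\big[(M-\E[M])D\big]>0.
\end{align*}

As $n\to\infty$, the pair $n^{-1/a}(M,M')$ converges in law to $(E_1^{-1/a},(E_1+E_2)^{-1/a})$, which has a positive density on $\{z_1>z_2>0\}$. The sequence $n^{-1/a}\E[M]$ also converges. By Fatou's lemma, $\liminf_nn^{-2/a}\E[(M-\E[M])D]>0$. This proves \eqref{eq:finitep}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rv}}

\begin{proof}
Let $\rho=\lim_{t\to\infty}\mu(x>t)/\mu(|x|>t)$. Let $Y_i\sim\mu_{a+1}$, and let $\varepsilon_i$ be signs with $\mathbb P(\varepsilon_i=1)=\rho$, all independent. Put $Z=(\varepsilon_iY_i)_{i\le n}$. We first prove that
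\begin{align}\label{eq:signed}
\sup_{f\in\Lip_1(d_\infty)}\Var(f(Z))\le(\sigma_a^2+o(1))\,n^{2/a}.
\end{align}
Fix $\delta>0$ and put $W_i=\varepsilon_i(Y_i-\delta n^{1/a})_+$. Then $|f(Z)-f(W)|\le\delta n^{1/a}$. Given the signs, $f(W)$ is a $d_\infty$ $1$-Lipschitz function of $Y$. By Theorem \ref{thm:pareto},
\begin{align*}
\Var(f(W)\mid\varepsilon)\le\Var(\max_iY_i)\sim\sigma_a^2n^{2/a}.
\end{align*}
Changing one sign changes $\E[f(W)\mid\varepsilon]$ by at most $2\E[(Y_1-\delta n^{1/a})_+]=O_\delta(n^{1/a-1})$. The Efron--Stein inequality \cite{ES} then gives $\Var(\E[f(W)\mid\varepsilon])=O_\delta(n^{2/a-1})$. So the standard deviation of $f(Z)$ is at most $(\sigma_a+\delta+o(1))n^{1/a}$, uniformly in $f$. Letting $\delta\downarrow0$ proves \eqref{eq:signed}.

Choose $b_n$ with $n\mu(|x|>b_n)\to1$. Couple $X_i\sim\mu$ with $Z_i$ by writing $X_i/b_n=q_n(U_i)$ and $Z_i/n^{1/a}=\tilde q_n(U_i)$. Here $q_n$ and $\tilde q_n$ are the corresponding quantile functions, and the $U_i$ are independent and uniform on $(0,1)$. For every $t>0$,
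\begin{align*}
n\,\mathbb P(X_1>tb_n)\to\rho t^{-a},\qquad n\,\mathbb P(X_1<-tb_n)\to(1-\rho)t^{-a}.
\end{align*}
Hence $q_n(1-s/n)\to(\rho/s)^{1/a}$ and $q_n(s/n)\to-((1-\rho)/s)^{1/a}$, locally uniformly in $s\in(0,\infty)$. The same holds for $\tilde q_n$. These limits tend to $0$ as $s\to\infty$, and quantile functions are monotone. It follows that $q_n-\tilde q_n\to0$ uniformly on $[\delta/n,1-\delta/n]$ for each $\delta>0$. All the $U_i$ lie in this interval with probability at least $1-2\delta$. Thus
\begin{align*}
D_n=d_\infty\big(X/b_n,\ Z/n^{1/a}\big)\to0\quad\text{in probability}.
\end{align*}

Fix $a'\in(2,a)$. Potter's bound \cite[Theorem 1.5.6]{BGT} gives $n\mu(|x|>tb_n)\le Ct^{-a'}$ for all $t\ge1$ and all large $n$. The same estimate holds for $Z_1/n^{1/a}$. So $D_n^2$ is uniformly integrable, and $\E[D_n^2]\to0$.

Consequently the standard deviations of $f(X/b_n)$ and $f(Z/n^{1/a})$ differ by $o(1)$, uniformly in $f\in\Lip_1(d_\infty)$. By \eqref{eq:signed} and scaling, $V_\infty(\mu^n)\le(\sigma_a^2+o(1))b_n^2$. Taking $f=|\cdot|_\infty$ gives $\Var(|X|_\infty)\sim\sigma_a^2b_n^2$. Since this $f$ belongs to $\Lip_1(d_\infty)$, the theorem follows.
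\end{proof}

\section{Proof of Theorem \ref{thm:sym}}

We condition on a cube again. This time the comparison measure is the Laplace law $\eta$, with density $\frac12e^{-|x|}$, and we need a bound that is exact in each dimension. Put
\begin{align*}
\Phi_n(u)=n\big(\bar u^{1-1/n}-\bar u\big),\qquad\bar u=\max\{u,1-u\}.
\end{align*}
On $[\frac12,1]$ this function is concave, with initial slope $(n-1)2^{1/n}-n<0$. So $\Phi_n$ decreases on $[\frac12,1]$ and is concave on $[0,1]$. It is also Lipschitz, and it vanishes exactly at $0$ and $1$.

\begin{lemma}\label{lem:laplace}
For all $A\subseteq\R^n$, we have $(\eta^n)^+(A)\ge\Phi_n(\eta^n(A))$.
\end{lemma}

\begin{proof}
By \eqref{eq:profile}, $\Phi_n$ is the isoperimetric profile of the $n$th power of the one-sided exponential law. For that law, take extremal sets $C\subseteq\R^{n-1}$ and $C'\subseteq\R$ of measures $u$ and $v$, each a cube or the complement of a cube. Since $(C\times C')^h=C^h\times(C')^h$, applying \eqref{eq:profile} to $C\times C'$ gives
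\begin{align}\label{eq:leibniz}
\Phi_n(uv)\le v\,\Phi_{n-1}(u)+u\,\Phi_1(v),\qquad n\ge2.
\end{align}

Let $R_{n,h}(u)$ be the value at time $h$ of the solution of $z'=\Phi_n(z)$ with $z(0)=u$. This is an increasing bijection of $[0,1]$, and it is self-dual because $\Phi_n$ is symmetric. It is concave because
\begin{align*}
R_{n,h}'(u)=\frac{\Phi_n(R_{n,h}(u))}{\Phi_n(u)}=\exp\int_0^h\Phi_n'(R_{n,s}(u))\,ds
\end{align*}
is nonincreasing in $u$. By \eqref{eq:leibniz}, the function $z(s)=R_{n-1,s}(u)R_{1,s}(v)$ satisfies $z'\ge\Phi_n(z)$. The comparison principle for differential equations gives $R_{n,h}(uv)\le R_{n-1,h}(u)R_{1,h}(v)$.

Half-lines minimize $\eta(A^h)$ among sets of given measure \cite{T91,B96}. This says that $\eta(A^h)\ge R_{1,h}(\eta(A))$. Lemma \ref{lem:tensor} and induction give $\eta^n(A^h)\ge R_{n,h}(\eta^n(A))$. Now let $h\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sym}]
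Here $F$ is the distribution function of $|x|$ under $\mu$. The function $I_1=F'\circ F^{-1}$ is convex, since its right derivative is the right derivative of $\log F'$ evaluated at $F^{-1}$. It is positive and tends to $0$ at $1$. A supporting line at $z_0=\bar u^{1/n}$ therefore gives $\theta>0$ and $b\in(z_0,1]$ such that
\begin{align*}
I_1(z)\ge\theta(b-z)\quad\text{on }(0,1),\qquad I_1(z_0)=\theta(b-z_0).
\end{align*}
Let $T:\R\to\R$ be the odd map with $F(T(y))=b(1-e^{-y})$ for $y\ge0$. It carries $\eta$ to $\mu$ conditioned on $\{F(|x|)<b\}$. For $y>0$,
\begin{align*}
T'(y)=\frac{be^{-y}}{I_1(b(1-e^{-y}))}\le\frac1\theta.
\end{align*}

Let $A'$ be the preimage of $A$ under the coordinatewise action of $T$. Then $\mu^n(A^h\setminus A)\ge b^n\eta^n((A')^{\theta h}\setminus A')$. Both $A'$ and its complement have $\eta^n$-measure at most $\bar u/b^n<1$. By Lemma \ref{lem:laplace},
\begin{align*}
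(\mu^n)^+(A)\ge\theta b^n\Phi_n(\bar u/b^n)=nz_0^{n-1}\theta(b-z_0)=nz_0^{n-1}I_1(z_0)=I_n(\bar u).
\end{align*}
This is \eqref{eq:symprofile}.

Suppose that $u\ge\frac12$. As long as $\mu^n(A^h)<1$, the function $h\mapsto Q_n(\mu^n(A^h))$ is nondecreasing. Applying \eqref{eq:symprofile} to $A^h$ shows that its derivative is at least $1$ almost everywhere. Hence it is at least $Q_n(u)+h$. The equality statements hold because $F_n$ is the distribution function of $|x|_\infty$ under $\mu^n$.
\end{proof}

\section{Consequences and extensions}

\subsection{The $\alpha$-Cheeger constant of Pareto products}

Following \cite{Feng}, but with boundary measures taken for $d_\infty$, define
\begin{align*}
\mathcal I_\infty(\nu,\alpha)=\sup_{0<\nu(A)<1}\frac{\min\{\nu(A),1-\nu(A)\}}{\nu^+(A)^\alpha}.
\end{align*}

\begin{theorem}
Let $\lambda\ge2$ and $\alpha=\frac{\lambda-1}\lambda$. For every $n\ge1$,
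\begin{align*}
\mathcal I_\infty(\mu_\lambda^n,\alpha)=\frac{2^{\alpha(1-1/n)-1}}{(n(\lambda-1))^\alpha\,(1-2^{-1/n})}.
\end{align*}
\end{theorem}

\begin{proof}
We have $I_n(z^n)=n(\lambda-1)z^{n-1}(1-z)^{1/\alpha}$. By \eqref{eq:profile}, we must maximize
\begin{align*}
\frac{1-z^n}{I_n(z^n)^\alpha}=(n(\lambda-1))^{-\alpha}\sum_{j=0}^{n-1}z^{j-\alpha(n-1)}
\end{align*}
over $2^{-1/n}\le z<1$. The sum is a convex function of $s=-\log z$, and its derivative at $s=0$ is $n(n-1)(\alpha-\frac12)\ge0$. The maximum is therefore attained at $z=2^{-1/n}$.
\end{proof}

For $n=1$, this shows that the bound in \cite[Lemma 4.2]{Feng} is an equality.

\subsection{Products with unequal marginals}

Call a set $\{x:x_i\le t_i\text{ for all }i\}$, with $t_i\in(-\infty,\infty]$, an orthant.

\begin{theorem}
Let $\nu=\mu_1\otimes\dots\otimes\mu_n$, where the $\mu_i$ are arbitrary members of $\mathcal L$, and let $h>0$. For every $A$ with $0<\nu(A)<1$ there is a set $A_*$, either an orthant or the complement of one, such that $\nu(A_*)=\nu(A)$ and $\nu(A_*^h)\le\nu(A^h)$.
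\end{theorem}

\begin{proof}
Let $\Lambda_i$ and $\psi_i$ be the functions of Lemma \ref{lem:tangent} for $\mu_i$, with $\psi_i(0)=0$. Given $v\in(0,1)$, let $(s_i)$ maximize $\sum_i\psi_i(s_i)$ subject to $s_i\ge0$ and $\sum_is_i=\log(1/v)$. Then there is $\kappa\in(0,1)$ such that $\psi_i'(s_i)=\kappa$ when $s_i>0$, and $\psi_i'(0+)\le\kappa$ when $s_i=0$. So for each $i$ there is $\tau_i$ with
\begin{align*}
\psi_i(s)-\tau_i\le\kappa(s-\tau_i)\quad\text{for all }s\ge0,\qquad\text{with equality at }s=s_i.
\end{align*}
Here $0\le\tau_i<s_i$ if $s_i>0$, and $\tau_i=0$ otherwise.

Let $O_v$ be the orthant with $t_i=\Lambda_i^{-1}(s_i)$, where $\Lambda_i^{-1}(0)=\infty$. Put $w=e^{-\sum_i\tau_i}>v$. Then $\nu(O_v)=v$ and $\nu(O_v^h)=w(v/w)^\kappa$. Since $\kappa$ is the same in all coordinates, the proof of \eqref{eq:gap} applies with $T_i=-\log(\Lambda_i-\tau_i)$. It gives
\begin{align*}
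1-\nu(A)-\nu(B)\ge\nu(O_v^h)-v\quad\text{if }d_\infty(A,B)\ge h\text{ and }\max\{\nu(A),\nu(B)\}\le v.
\end{align*}

Take $B=\R^n\setminus A^h$ and $v=\max\{\nu(A),\nu(B)\}$. If $v=\nu(A)$, choose $A_*=O_v$. Otherwise $\nu(O_v^h)\le1-\nu(A)$, so $O_v^h$ lies in an orthant of measure exactly $1-\nu(A)$. Let $A_*$ be the complement of that orthant. Then $A_*^h$ is disjoint from $O_v$, so $\nu(A_*^h)\le1-v=\nu(A^h)$.
\end{proof}

\subsection{The role of log-convexity}

In the upper tail, log-convexity of $r$ is necessary for cubes to be optimal. Let $\mu$ be carried by $(x_0,\infty)$, with a positive continuous density there, and suppose that \eqref{eq:profile} holds for $n=2$. Put $\chi=r\circ\Lambda^{-1}$. The quadrant with corner $(\Lambda^{-1}(s_1),\Lambda^{-1}(s_2))$ has measure $e^{-s_1-s_2}$ and boundary measure $e^{-s_1-s_2}(\chi(s_1)+\chi(s_2))$. Comparing it with the square of the same measure gives
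\begin{align*}
\chi(s_1)+\chi(s_2)\ge2\chi\Big(\frac{s_1+s_2}2\Big)\qquad\text{whenever }s_1+s_2\le\log2.
\end{align*}
So $\chi$ is convex on $(0,\frac12\log2)$. Since $(\log r)'=-\chi'\circ\Lambda$ almost everywhere on the corresponding range, $r$ is log-convex on $\{F>2^{-1/2}\}$.

Some hypothesis is also needed for \eqref{eq:var}. For a Gaussian sample, the variance of the maximum tends to $0$, while that of a coordinate stays fixed. We have not characterized the laws for which \eqref{eq:var} holds in every dimension.

\end{document}
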